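\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cV{\mathcal{V}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Metastability with Arbitrary Drift]{Sharp Metastability Bounds for Reversible Samplers with Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much a well-chosen drift can speed up a Metropolis--Hastings chain on a multimodal target. Let the target be $e^{-U}$ with $\nabla^2U\succeq-\kappa I$, in any dimension, and let the proposal be Gaussian with scale $s$ and an \emph{arbitrary} mean function. If $\kappa s^2<1$, the spectral gap is at most $(s^2\mu_3)^{1/(1+\kappa s^2)}$, up to logarithms and a constant depending on $\kappa s^2$, where $\mu_3$ is the third eigenvalue of the Langevin diffusion. The exponent is sharp, no such bound holds when $\kappa s^2>1$, and $\mu_3$ cannot be replaced by $\mu_2$. On smooth targets where the second and third eigenvalues of random walk Metropolis have the same exponent, it follows that no such sampler with $\kappa s^2\to0$ improves that exponent, provided factors polynomial in the dimension are negligible. We prove a corresponding bound on hitting times, which also covers stationary leapfrog samplers with a capped energy error, including the No-U-Turn sampler. Finally, we find the best exponent over all drifts for equally spaced Gaussian mixtures with at least three components, when the noise is at least the width of a component.
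\end{abstract}

\maketitle

\section{Introduction}

On a strongly multimodal target, a Markov chain Monte Carlo algorithm usually has a spectral gap $e^{-\Delta}$ with $\Delta$ large. Mangoubi, Pillai and Smith \cite{MPSa} proposed comparing algorithms through the exponent $\Delta$, and gave conditions under which it can be computed from the conductance of the modes. Their aim, pursued in \cite{MPSb}, was to decide whether gradient-based algorithms have a better exponent than random walk Metropolis (RWM). They found that idealized Hamiltonian Monte Carlo (HMC) does not, on a mixture of two Gaussians. They suggested that this should be true quite generally, because the gradient in one mode says nothing about the other modes.

We prove a general theorem of this kind, and it shows that the obstruction is reversibility rather than lack of information. Let $\pi=e^{-U}$ on $\R^d$, with $\nabla^2U\succeq-\kappa I$. Consider a Metropolis--Hastings chain with proposal $\cN(m(x),s^2I)$. The function $m$ is arbitrary: it may be computed from gradients, learned from data, or supplied by someone who knows where all the modes are. Theorem \ref{ThmGap} says that if $\kappa s^2<1$, the spectral gap $\lambda$ satisfies
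\begin{equation}\label{EqMain}
\lambda^{1+\kappa s^2}\le\frac{C}{1-\kappa s^2}\;s^2\mu_3\,\log^{5/2}(e/\lambda).
\end{equation}
Here $0=\mu_1\le\mu_2\le\mu_3$ are the first eigenvalues of the Langevin diffusion and $C$ is universal. The same bound holds whenever each proposal is an $s$-Lipschitz image of a Gaussian. No partition into modes, mixing estimate or Lyapunov function is needed. We also show the following.

\begin{enumerate}
\item The exponent $1+\kappa s^2$ is optimal, and nothing like \eqref{EqMain} holds for $\kappa s^2>1$ (Theorem \ref{ThmSharp}).
\item If also $\nabla^2U\preceq LI$, then $s^2\mu_3$ can be replaced by $1+s^2Ld$ times the third eigenvalue of tuned RWM (Corollary \ref{CorRWM}). The standard high-dimensional tunings have $\kappa s^2\to0$ when $\kappa\le L$. In that regime, if the second and third eigenvalues of RWM have the same exponent and $s^2Ld$ is subexponential, RWM has the best exponent in the whole class. This holds target by target.
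\item The third eigenvalue appears because a drift can exchange two modes, as $m(x)=-x$ does for an even target. This is the only exception: $\mu_2$ controls the gap unless almost all accepted moves act as such an exchange (Theorem \ref{ThmGap}(2)).
\item For every $s$, until a time determined by the boundary measure of the modes, a stationary run either stays in one mode or switches between two fixed modes at every accepted move (Theorem \ref{ThmHit}). The same holds for the leapfrog steps of HMC and of the No-U-Turn sampler (NUTS) when their energy error is capped, with $s$ equal to the leapfrog step size (Corollary \ref{CorLeap}). These algorithms were left open in \cite{MPSb}.
\end{enumerate}
Our bounds do not apply to heavy-tailed proposals, to mixtures of distant proposals such as mode-jumping moves \cite{TH}, to tempering, or to general non-reversible chains.

Our results are related to two bodies of work. The first compares particular chains with the Langevin diffusion. It includes sharp low-temperature asymptotics for a ball walk \cite{BHM} and bounds for RWM in any dimension \cite{ALPW,AP}. The second proves limitations of classes of algorithms. There are hard targets for the Metropolis-adjusted Langevin algorithm (MALA) and HMC \cite{Chewi,LST}, limits on the gain from multiple proposals \cite{PZ}, and worst-case query lower bounds under a log-Sobolev inequality \cite{ZS}. Brown and Jones \cite{BJ} allow an arbitrary proposal mean, as we do. Their bounds come from the acceptance probability, so they restrict the step size but do not detect barriers between modes. We know of no earlier bound in terms of the slow spectrum of the target that is valid for all drifts.

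The heuristic is as follows. Suppose a chain accepts the moves $x\to y\to z$. By reversibility, $x$ and $z$ are both plausible proposals from $y$. The proposal from $y$ is concentrated, so $x$ and $z$ almost always lie in the same mode. Hence the \emph{unordered pair} of modes occupied before and after a move is nearly conserved. The work lies in making this quantitative with the right exponent, in any dimension, and for slow functions that need not resemble indicators of modes.

Using time reversal to cancel an unknown drift is familiar from proofs of the Carne--Varopoulos bound \cite{Peyre}. Gaussian isoperimetry was used in \cite{Salmona} to show that Lipschitz generative models cannot fit separated modes. Our use of the Langevin semigroup follows Ledoux \cite{Ledoux} and Bakry and Ledoux \cite{BL}.

As an example, take the target of \cite{MPSa},
\[
\pi_\sigma=\tfrac12\cN(-1,\sigma^2)+\tfrac12\cN(1,\sigma^2),
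\]
with noise $s=\sigma$. The noise is now as wide as a mode, and the drift does matter. Among samplers that accept a non-negligible proportion of moves within a mode, the best possible gap is $\exp(-(\frac18+o(1))\sigma^{-2})$ (Theorem \ref{ThmMix}). The corresponding constant is $\frac12$ for idealized HMC \cite{MPSb}, and it is $\frac25$ for the conductance of RWM (Remark \ref{RemRWM}).

\subsection{Guide to Paper}
Section \ref{SecPre} fixes notation and collects the standard inequalities that we use. The general bounds are in Section \ref{SecGen}. Section \ref{SecApp} treats Gaussian mixtures and shows that the bounds are sharp. Two technical lemmas are proved in Appendix \ref{SecTech}.

\section{Preliminaries}\label{SecPre}

\subsection{Basic Notation}
Throughout, $\pi(dx)=e^{-U(x)}dx$ is a probability measure on $\R^d$ with $U$ smooth. Norms and variances are taken in $L^2(\pi)$. The letters $c,C$ denote positive constants, which are universal unless we say otherwise.

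Let $G(r)=\P[\cN(0,1)>r]$. For $r\ge0$ we have $c\,e^{-r^2/2}/(1+r)\le G(r)\le e^{-r^2/2}$. Therefore, for $\varepsilon>0$ and $q\in(0,\frac12]$,
\begin{equation}\label{EqMills}
G(r)=q\quad\Longrightarrow\quad G(\varepsilon r)\ge\frac{c\,q^{\varepsilon^2}}{1+\varepsilon\sqrt{2\log(1/q)}}.
\end{equation}

\subsection{Informed Kernels and the Spectral Gap}
For a $\pi$-reversible kernel $P$, put $\cE_P(f)=\langle f,(I-P)f\rangle$. Let $0=\lambda_1(P)\le\lambda_2(P)\le\cdots$ be the min-max values of $\cE_P$. The spectral gap is
\[
\lambda=\lambda_2(P)=\inf_f\frac{\cE_P(f)}{\Var(f)}.
\]
The absolute gap used in \cite{MPSa} is at most $\lambda$, and it equals $\lambda/2$ for the lazy chain $(I+P)/2$.

\begin{defn}[Informed Kernel]\label{DefInf}
A $\pi$-reversible kernel $P$ is \emph{informed with noise $s$} if
\[
P(x,\cdot)=A(x,\cdot)+(1-a(x))\delta_x,\qquad a(x)=A(x,\R^d),
\]
where $A$ is a kernel with the following property. For each $x$ we have $A(x,\cdot)\le Q_x$, for some probability measure $Q_x$ that is the image of a standard Gaussian vector under an $s$-Lipschitz map. Steps drawn from $A$ are called \emph{accepted}, and $F(dx,dy)=\pi(dx)A(x,dy)$ is the \emph{flow}.
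\end{defn}

Every Metropolis--Hastings kernel with proposal $\cN(m(x),\Sigma(x))$ and $\Sigma(x)\preceq s^2I$ is informed. By Caffarelli's contraction theorem \cite{Caf}, so is every Metropolis--Hastings kernel with $s^{-2}$-strongly log-concave proposals, such as the Barker proposal \cite{LZ}. If $\nabla U$ is $L$-Lipschitz, the discrete Gr\"onwall inequality shows that HMC with $N$ leapfrog steps of size $h$ is informed with noise $L^{-1/2}\sinh(Nh\sqrt L)$.

The flow is symmetric, its marginals are $a\pi\le\pi$, and
\[
\cE_P(f)=\tfrac12\int|f(x)-f(y)|^2\,dF.
\]
Testing the gap on indicators of small subsets of $\{a\le\lambda-\delta\}$ gives the familiar bound (compare \cite{RT})
\begin{equation}\label{EqAcc}
\lambda\le a(x)\le1\qquad\text{for $\pi$-almost every }x.
\end{equation}
The only property of $Q_x$ that we use is Gaussian concentration. If $\psi$ is $(\varepsilon/s)$-Lipschitz and $\psi_0$ is a median of $\psi$ under $Q_x$, the Gaussian isoperimetric inequality gives
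\begin{equation}\label{EqConc}
Q_x(\psi>\psi_0+\varepsilon r)\le G(r),\qquad Q_x(\psi<\psi_0-\varepsilon r)\le G(r)\qquad(r\ge0).
\end{equation}

\subsection{The Langevin Diffusion}
Let $(Y_t)$ be the stationary diffusion with generator $\Delta-\nabla U\cdot\nabla$, and let $T_t$ be its semigroup. Its Dirichlet form is $\cD(f)=\int|\nabla f|^2d\pi$, with domain $H^1(\pi)$. We write $0=\mu_1\le\mu_2\le\cdots$ for the min-max values of $\cD$, which are eigenvalues when the spectrum is discrete. The spectral theorem gives
\begin{equation}\label{EqIncr}
\E\big[(f(Y_t)-f(Y_0))^2\big]\le2t\,\cD(f).
\end{equation}
The boundary measure $\Per(S)$ is the infimum of $\liminf_n\int|\nabla f_n|\,d\pi$ over Lipschitz functions $f_n:\R^d\to[0,1]$ that converge to $\one_S$ in $L^1(\pi)$. It equals $\int_{\partial S}e^{-U}$ for regular sets $S$.

\begin{assumption}[Curvature]\label{AssCurv}
There is $\kappa\ge0$ such that $\nabla^2U(x)\succeq-\kappa I$ for all $x$.
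\end{assumption}

Under this assumption, an inequality of Bakry and Ledoux \cite{BL} (see \cite[Corollary 2.2]{BGL}) says the following. For measurable $g:\R^d\to[0,1]$ with $0<\pi(g)<1$, the function $G^{-1}(T_tg)$ is $\sqrt{\kappa_t}$-Lipschitz, where
\[
\kappa_t=\frac{\kappa}{1-e^{-2\kappa t}}\le\kappa+\frac1{2t}
\]
and $\kappa_t=1/(2t)$ if $\kappa=0$. In particular, if $0<\pi(S)<1$, there is a $\sqrt{\kappa_t}$-Lipschitz function $\psi_{S,t}$ with
\begin{equation}\label{EqPsi}
G(\psi_{S,t})=T_t\one_{S^c},\qquad G(-\psi_{S,t})=T_t\one_S.
\end{equation}
It also follows that $|\nabla T_rg|\le\sqrt{\kappa_r}$ whenever $|g|\le1$. As in \cite{Ledoux}, the identity $\int g(f-T_tf)\,d\pi=\int_0^t\!\int\nabla T_rg\cdot\nabla f\,d\pi\,dr$ then yields
\begin{equation}\label{EqLedoux}
\|\one_S-T_t\one_S\|_{L^1(\pi)}\le\big(t\sqrt\kappa+\sqrt{2t}\big)\Per(S).
\end{equation}

\section{Generic Bounds for Informed Kernels}\label{SecGen}

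In this section $P$ is informed with noise $s$. There are two main results:
\begin{enumerate}
\item Theorem \ref{ThmHit} takes a partition into modes and bounds the rate at which the chain can move among them.
\item Theorem \ref{ThmGap} bounds the spectral gap without reference to a partition.
\end{enumerate}
Both rest on the next lemma. It says that if the accepted moves from a point reach two sets, then a Lipschitz function cannot separate those sets very well.

\begin{lemma}[Two Sets]\label{LemTwo}
Let $\nu=A(x,\cdot)$, let $\psi$ be $(\varepsilon/s)$-Lipschitz, and let $B_1,B_2$ be sets of positive $\nu$-measure. Let $p\le p'$ be the numbers $\nu(B_1),\nu(B_2)$ in increasing order. Define $\alpha\ge\alpha'\ge0$ by $G(\alpha)=p/2$ and $G(\alpha')=p'/2$, and put
\[
\mathcal I=\int_{B_1}G(\psi)\,d\nu+\int_{B_2}G(-\psi)\,d\nu.
\]
Then $\mathcal I\ge\frac p2G(\varepsilon\alpha)$. If $\varepsilon\le1$, then moreover $\mathcal I\ge\frac p2G(\varepsilon\alpha')$.
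\end{lemma}

\begin{proof}
Exchanging $(B_1,\psi)$ with $(B_2,-\psi)$ if necessary, assume $\nu(B_1)=p$. Since $\nu\le Q_x$, Inequality \eqref{EqConc} shows that $\psi\le\psi_0+\varepsilon\alpha$ on at least half of the $\nu$-mass of $B_1$. Likewise $\psi\ge\psi_0-\varepsilon\alpha'$ on at least half of the $\nu$-mass of $B_2$. Thus
\[
\mathcal I\ge G(\alpha)\,G(\psi_0+\varepsilon\alpha)+G(\alpha')\,G(\varepsilon\alpha'-\psi_0).
\]
For the first claim, keep the first term if $\psi_0\le0$ and the second term otherwise.

Now let $\varepsilon\le1$. If $\psi_0+\varepsilon\alpha\le\varepsilon\alpha'$, the first term is at least $G(\alpha)G(\varepsilon\alpha')$, as required. Otherwise the second term is at least $G(\alpha')G(\varepsilon\alpha)$. The hazard rate $-G'/G$ is positive and increasing, so $G(\varepsilon r)/G(r)$ is nondecreasing in $r\ge0$. Hence $G(\alpha')G(\varepsilon\alpha)\ge G(\alpha)G(\varepsilon\alpha')$.
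\end{proof}

\subsection{Hitting Times}
Fix a measurable partition $\R^d=S_1\sqcup\dots\sqcup S_k$ into modes. Say that a sequence $x_0,x_1,\dots$ \emph{alternates} if $x_{j-1}$ and $x_{j+1}$ lie in the same mode for every $j$. Such a sequence visits at most two modes. If two consecutive terms share a mode, it never leaves that mode. Define
\[
W(S)=\int\min\{A(x,S),A(x,S^c)\}\,\pi(dx),\qquad W=\sum_{i=1}^kW(S_i).
\]

\begin{thm}[Hitting Times and Boundary Measure]\label{ThmHit}
Let $P$ be informed with noise $s>0$.
\begin{enumerate}
\item Run $P$ for $n$ steps from $X_0\sim\pi$. With probability at least $1-2nW$, the sequence formed by $X_0$ and the states reached by accepted moves alternates.
\item If $k\ge3$ and $\pi(S_i)\ge w>0$ for all $i$, then $\lambda\le6W/w$. For any $k$ and $i$,
\[
\lambda\,\big(F(S_i\times S_i)-2W\big)\,\pi(S_i^c)\le2W.
\]
\item For every $S$ and $r>0$, we have $W(S)\le\pi(\dist(\cdot,\partial S)\le r)+G(r/s)$.
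\item Under Assumption \ref{AssCurv}, for every $S$ with $W(S)>0$,
\[
W(S)^{1+\kappa s^2}\le C\,8^{\kappa s^2}\,s\Per(S)\,\log^{3/2}\big(e/W(S)\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\chi(x)$ be the index of the mode containing $x$, and let $\gamma(x)$ be the smallest index $i$ that maximizes $A(x,S_i)$. Call a pair $(x,y)$ \emph{regular} if $\chi(y)=\gamma(x)$ and $\chi(x)=\gamma(y)$. For $i\ne\gamma(x)$ we have $A(x,S_i)\le A(x,S_i^c)$, so $F(\chi(y)\neq\gamma(x))\le W$. By symmetry of $F$,
\begin{equation}\label{EqIrreg}
F(\text{irregular pairs})\le2W.
\end{equation}

\textbf{Part 1.} If $(x,y)$ and $(y,z)$ are regular, then $\chi(x)=\gamma(y)=\chi(z)$. The claim follows from \eqref{EqIrreg} and a union bound.

\textbf{Part 2.} The set $\{\chi(x),\gamma(x)\}$ is the same at both ends of a regular pair. So if membership of $B$ depends only on this set, then $\lambda\pi(B)\pi(B^c)\le F(B\times B^c)\le2W$.

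The sets $B_i=\{x:i\in\{\chi(x),\gamma(x)\}\}$ contain $S_i$, and their measures sum to at most $2$. If $k\ge3$, one of them has measure in $[w,2/3]$, which proves the first bound. For the second, take $B=\{\chi=\gamma=i\}\subset S_i$. Every regular pair in $S_i\times S_i$ starts in $B$, so $\pi(B)\ge F(S_i\times S_i)-2W$.

\textbf{Part 3.} We may assume that $S$ and $S^c$ are nonempty. The signed distance $\psi=\dist(\cdot,S^c)-\dist(\cdot,S)$ is $1$-Lipschitz. If its $Q_x$-median is at most $0$, then \eqref{EqConc} gives $A(x,S)\le A(x,\{|\psi|\le r\})+G(r/s)$. Otherwise the same bound holds for $A(x,S^c)$. Now integrate in $x$, using $\pi A\le\pi$.

\textbf{Part 4.} Put $\ell=\log(e/W(S))$, $t=s^2\ell$ and $\varepsilon^2=\kappa s^2+1/(2\ell)$. Then $\psi_{S,t}$ is $(\varepsilon/s)$-Lipschitz. Let $p(x)=\min\{A(x,S),A(x,S^c)\}$, and define $\alpha_0$ by $G(\alpha_0)=W(S)/4$. The points with $p(x)\ge W(S)/2$ contribute at least $W(S)/2$ to $\int p\,d\pi$. At these points apply the first bound of Lemma \ref{LemTwo}, with $B_1=S$ and $B_2=S^c$, noting that $\alpha\le\alpha_0$. Integrating, and using \eqref{EqPsi} and \eqref{EqLedoux},
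\[
\frac{W(S)}4G(\varepsilon\alpha_0)\le\int_ST_t\one_{S^c}\,d\pi+\int_{S^c}T_t\one_S\,d\pi\le\big(t\sqrt\kappa+\sqrt{2t}\big)\Per(S).
\]
The right side is at most $C\sqrt{1+\kappa s^2}\,s\ell\Per(S)$. By \eqref{EqMills},
\[
G(\varepsilon\alpha_0)\ge\frac{c\,(W(S)/4)^{\kappa s^2}}{\sqrt{(1+\kappa s^2)\ell}},
\]
and the claim follows.
\end{proof}

A long leapfrog trajectory has large noise, but each of its steps has small noise. This gives a bound whose exponent does not depend on the length of the trajectory. Fix $h>0$ and any measurable force field $b$; the usual choice is $b=-\nabla U$. The leapfrog map is $\Theta(x,p)=(x',p')$, where
\[
x'=x+hp+\tfrac{h^2}2b(x),\qquad p'=p+\tfrac h2\big(b(x)+b(x')\big).
\]
Let $H(x,p)=U(x)+|p|^2/2$, shifted so that $e^{-H}$ is a probability density.

\begin{defn}[Capped Leapfrog Sampler]
A \emph{stationary leapfrog sampler with caps $N$ and $\Gamma$} is a process $(X_m)$ with the following property. For each $m$ there are a momentum $p_m$ and a random integer $J_m$, with $|J_m|\le N$, such that:
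\begin{enumerate}
\item $z_m=(X_m,p_m)$ has density $e^{-H}$;
\item $X_{m+1}$ is the position of $\Theta^{J_m}z_m$;
\item $H(\Theta^jz_m)\le H(z_m)+\Gamma$ for all $j$ between $0$ and $J_m$.
\end{enumerate}
Its \emph{path} lists, for each $m$ in turn, the positions of $\Theta^jz_m$ as $j$ goes from $0$ to $J_m$. The shared endpoints are listed once.
\end{defn}

The process need not be reversible or Markov. The definition covers NUTS \cite{HG}, and HMC with fixed or random lengths and full or partial refreshment, once trajectories on which $H$ varies by more than $\Gamma$ are discarded. Implementations of NUTS include a length cap and a divergence check of this type.

\begin{cor}[Leapfrog Samplers]\label{CorLeap}
The path of the first $n$ iterations of such a sampler alternates with probability at least $1-4nNe^\Gamma W$. Here $W$ is computed for an informed kernel with noise $h$, so that Parts (3) and (4) of Theorem \ref{ThmHit} bound it with $s=h$.
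\end{cor}

\begin{proof}
The map $\Theta$ preserves volume, and its composition with the momentum flip is an involution. So one leapfrog step from a fresh momentum, followed by the Metropolis test, is an informed kernel with noise $h$. Its flow is the image of $\min\{e^{-H(z)},e^{-H(\Theta z)}\}\,dz$ under the map sending $z$ to the positions of $z$ and $\Theta z$.

Fix $m$ and $j$. Consider the event that the positions of $\Theta^jz_m$ and $\Theta^{j+1}z_m$ form an irregular pair, and that both points have energy at most $H(z_m)+\Gamma$. On this event,
\[
e^{-H(z_m)}\le e^\Gamma\min\{e^{-H(\Theta^jz_m)},e^{-H(\Theta^{j+1}z_m)}\}.
\]
By volume preservation and \eqref{EqIrreg}, the event has probability at most $2e^\Gamma W$. Sum over $0\le m<n$ and $-N\le j<N$. Outside these events all consecutive pairs on the path are regular, so the path alternates.
\end{proof}

\subsection{Spectral Gaps}
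Theorem \ref{ThmHit} bounds the gap only through boundary measures of modes of substantial mass. Its bound can be far from the truth when a slow function varies gradually, or lives on a mode of tiny mass. The next theorem has neither restriction.

\begin{thm}[Spectral Gap and Langevin Spectrum]\label{ThmGap}
Let Assumption \ref{AssCurv} hold. Let $P$ be informed with noise $s$, where $\kappa s^2<1$, and suppose that $\lambda>0$.
\begin{enumerate}
\item We have
\[
\lambda^{1+\kappa s^2}\le\frac C{1-\kappa s^2}\;s^2\mu_3\,\log^{5/2}(e/\lambda).
\]
\item Let $f\in H^1(\pi)$ have variance $1$, and put $\eta=\inf_{b\in\R}\int(f(x)+f(y)-b)^2\,dF$. If $\eta>0$, then
\[
\eta\,\lambda^{1+\kappa s^2}\le\frac C{1-\kappa s^2}\;s^2\,\cD(f)\,\log^{5/2}\big(16/(\eta\lambda)\big).
\]
\end{enumerate}
\end{thm}

In Part (2) one can take $\cD(f)$ arbitrarily close to $\mu_2$. The quantity $\eta$ is small only if almost all accepted moves send $f$ close to $b-f$. A lower bound on $\eta$ plays the role of the non-periodicity condition in \cite{MPSa}.

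For real $f\in L^2(\pi)$, let $\hat f(x)$ be the smallest median of $f$ under $A(x,\cdot)/a(x)$. This is defined almost everywhere by \eqref{EqAcc}. Put
\[
\cV(f)=\int\big(f(y)-\hat f(x)\big)^2\,F(dx,dy).
\]
We first bound $\cV$ from above using the curvature, and then from below using reversibility. Both lemmas are under the hypotheses of Theorem \ref{ThmGap}.

\begin{lemma}[Slow Functions Are Predictable]\label{LemUpper}
Let $\ell=\log(e/\lambda)$ and $\Lambda=s^2\ell^{3/2}\lambda^{-\kappa s^2}/(1-\kappa s^2)$. For all $f\in H^1(\pi)$ and $0<\delta\le\frac12$,
\[
\cV(f)\le2\delta\|f\|^2+C\Lambda\log(1/\delta)\,\cD(f).
\]
\end{lemma}

\begin{proof}
For $u<v$ define
\[
M(u,v)=F\big(\min\{f(y),\hat f(x)\}\le u,\ \max\{f(y),\hat f(x)\}\ge v\big).
\]
By Tonelli's theorem, $\cV(f)=2\iint_{u<v}M(u,v)\,du\,dv$.

\textbf{Step 1: Two fixed levels.} Let $B_1=\{f\le u\}$ and $B_2=\{f\ge v\}$. Points $x$ with $u<\hat f(x)<v$ contribute nothing to $M(u,v)$. If $\hat f(x)\le u$, then $x$ contributes $A(x,B_2)$, and $A(x,B_1)\ge a(x)/2\ge A(x,B_2)$. The case $\hat f(x)\ge v$ is symmetric. Thus each contributing $x$ contributes the smaller of $A(x,B_1)$ and $A(x,B_2)$, and by \eqref{EqAcc} the larger is at least $\lambda/2$. In particular,
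\begin{equation}\label{EqTrivial}
M(u,v)\le\min\{\pi(B_1),\pi(B_2)\}.
\end{equation}
We claim that also
\begin{equation}\label{EqCap}
M(u,v)\le\frac{C\Lambda}{(v-u)^2}\int_{\{u<f<v\}}|\nabla f|^2\,d\pi.
\end{equation}

By \eqref{EqTrivial} we may assume that $B_1$ and $B_2$ have positive measure. Let $\varphi=\min\{1,(f-u)_+/(v-u)\}$ and $S=\{\varphi<\frac12\}$. Choose
\[
t=\frac{s^2\ell}{2(1-\kappa s^2)},\qquad\varepsilon^2=\kappa s^2+\frac{1-\kappa s^2}\ell\le1.
\]
Then $\psi=\psi_{S,t}$ is $(\varepsilon/s)$-Lipschitz. Define $\alpha_0$ by $G(\alpha_0)=\lambda/4$. At every contributing $x$, the second bound of Lemma \ref{LemTwo} applies with $\alpha'\le\alpha_0$. Integrating in $x$ gives
\begin{align*}
\tfrac12G(\varepsilon\alpha_0)\,M(u,v)&\le\int_{B_1}G(\psi)\,d\pi+\int_{B_2}G(-\psi)\,d\pi\\
&=\P[Y_0\in B_1,\,Y_t\notin S]+\P[Y_0\in B_2,\,Y_t\in S].
\end{align*}
These two events are disjoint, and each forces $|\varphi(Y_t)-\varphi(Y_0)|\ge\frac12$. By \eqref{EqIncr}, the right side is at most $8t\,\cD(\varphi)$. By \eqref{EqMills} and $\lambda^{1/\ell}\ge e^{-1}$, we have $G(\varepsilon\alpha_0)\ge c\,\lambda^{\kappa s^2}\ell^{-1/2}$. This proves \eqref{EqCap}.

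\textbf{Step 2: Integrating over the levels.} On the region $v\ge|u|$, write $u=(1-r)v$ with $0<r\le2$. The integral of $M$ over this region is $\int_0^2J(r)\,dr$, where
\[
J(r)=\int_0^\infty M((1-r)v,v)\,v\,dv.
\]
The function $J$ is nonincreasing, and $J\le\|f\|^2/2$ by \eqref{EqTrivial}. For $r\le\frac12$, Inequality \eqref{EqCap} gives
\[
J(r)\le\frac{C\Lambda}{r^2}\int_{\{f>0\}}|\nabla f|^2\Big(\int_f^{f/(1-r)}\frac{dv}v\Big)d\pi\le\frac{2C\Lambda}r\,\cD(f).
\]
Use the first bound on $(0,\delta)$, the second on $[\delta,\frac12]$, and monotonicity on $(\frac12,2]$. We obtain
\[
\int_0^2J(r)\,dr\le\tfrac12\delta\|f\|^2+C\Lambda\log(1/\delta)\,\cD(f).
\]
The remaining region $u\le-|v|$ is treated in the same way, with $-f$ in place of $f$.
\end{proof}

\begin{lemma}[Few Functions Are Predictable]\label{LemLower}
If $f_1,f_2\in L^2(\pi)$ are orthonormal and have mean zero, then $\cV(f_1)+\cV(f_2)\ge2\lambda/9$. For $f$ and $\eta$ as in Theorem \ref{ThmGap}(2), we have $\cV(f)\ge\eta\lambda/6$.
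\end{lemma}

\begin{proof}
We may assume that each $\cV$ is finite. By \eqref{EqAcc}, the corresponding medians then belong to $L^2(\pi)$.

Let $\Xi(u,v)$ be a symmetric function with $|\Xi(u,v)-\Xi(u',v')|\le|u-u'|+|v-v'|$, and put $g=\Xi(f,\hat f)$. Since $g(y)=\Xi(\hat f(y),f(y))$,
\[
|g(x)-g(y)|\le|f(x)-\hat f(y)|+|\hat f(x)-f(y)|.
\]
The flow is symmetric, so $\cE_P(g)\le2\cV(f)$. Therefore
\begin{equation}\label{EqPair}
\Var\big(\Xi(f,\hat f)\big)\le2\cV(f)/\lambda.
\end{equation}
Take $\Xi(u,v)=u+v$ and $b=\pi(f+\hat f)$. Then
\[
\eta\le2\Var(f+\hat f)+2\cV(f)\le6\cV(f)/\lambda,
\]
which is the second claim.

For the first claim, identify $\R^2$ with $\mathbb C$ and set
\[
f=f_1+if_2,\qquad\hat f=\hat f_1+i\hat f_2,\qquad\cV(f)=\cV(f_1)+\cV(f_2).
\]
Inequality \eqref{EqPair} holds for complex-valued $f$ and $\Xi$ with the same proof. Write $\rho^2=2\cV(f)/\lambda$, so that $\Var(f+\hat f)\le\rho^2$.

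Let $\omega(z)=z^2/|z|$, with $\omega(0)=0$. This map is even and onto, and
\begin{equation}\label{EqOmega}
\min_\pm|z\pm z'|\le|\omega(z)-\omega(z')|\le2\min_\pm|z\pm z'|.
\end{equation}
Indeed, let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $z$ and $z'$. The squares of the first two quantities in \eqref{EqOmega} are $(|z|-|z'|)^2+4|z||z'|\sin^2\phi$, with $\phi=\vartheta/2$ and $\phi=\vartheta$ respectively.

Applying \eqref{EqPair} to $\Xi(u,v)=\omega(u-v)/2$ gives $\Var(\omega(f-\hat f))\le4\rho^2$. Choose $z_0$ so that $\omega(z_0)$ is the mean of $\omega(f-\hat f)$, and choose a unit vector $\theta$ orthogonal to $z_0$. By \eqref{EqOmega},
\[
|\theta\cdot(f-\hat f)|\le\min_\pm|f-\hat f\pm z_0|\le|\omega(f-\hat f)-\omega(z_0)|,
\]
so $\|\theta\cdot(f-\hat f)\|\le2\rho$. The function $2\,\theta\cdot f=\theta\cdot(f+\hat f)+\theta\cdot(f-\hat f)$ has standard deviation $2$. Hence $2\le3\rho$, which is the first claim.
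\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGap}]
Let $\mu>\mu_3$. By the min-max principle there are orthonormal functions $f_1,f_2$ of mean zero with $\cD(f_i)\le\mu$. Lemmas \ref{LemUpper} and \ref{LemLower} give
\[
2\lambda/9\le4\delta+C\Lambda\log(1/\delta)\,\mu.
\]
Taking $\delta=\lambda/36$ and letting $\mu\downarrow\mu_3$ proves Part (1).

For Part (2), we may centre $f$. The two lemmas give $\eta\lambda/6\le2\delta+C\Lambda\log(1/\delta)\,\cD(f)$. Since $\eta\le4$, we may take $\delta=\eta\lambda/24$.
\end{proof}

\subsection{Comparison with the Random Walk}
Suppose that $\nabla^2U\preceq LI$, and let $R$ be RWM with the usual tuning, $\cN(x,(Ld)^{-1}I)$. Let $\Pi_j$ be the spectral projection of $-\Delta+\nabla U\cdot\nabla$ onto $[\mu_j,\infty)$. The next lemma is a version, for all eigenvalues, of the transfer of Poincar\'e inequalities in \cite{AP}. We give a short proof in Appendix \ref{SecTech}.

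\begin{lemma}\label{LemRWM}
The acceptance probability of $R$ exceeds $0.3$ at every point. If $\mu_j>0$, then $\|\Pi_jf\|^2\le C(1+Ld/\mu_j)\,\cE_R(f)$ for all $f\in L^2(\pi)$. In particular, $\lambda_j(R)\ge c\min\{1,\mu_j/(Ld)\}$.
\end{lemma}

\begin{cor}[Optimality of the Random Walk]\label{CorRWM}
Suppose that $-\kappa I\preceq\nabla^2U\preceq LI$. Every informed kernel with noise $s$, $\kappa s^2<1$ and $\lambda>0$ satisfies
\[
\lambda^{1+\kappa s^2}\le\frac{C\,(1+s^2Ld)}{1-\kappa s^2}\;\lambda_3(R)\,\log^{5/2}(e/\lambda).
\]
Consider a sequence of targets and kernels, in arbitrary dimensions, along which $\lambda_3(R)\to0$, $\kappa s^2\to0$ and $1+s^2Ld=\lambda_3(R)^{-o(1)}$. Then $\lambda\le\lambda_3(R)^{1-o(1)}$. If also $\log\lambda_3(R)\sim\log\lambda_2(R)$, then
\[
\liminf\frac{\log\lambda_2(P)}{\log\lambda_2(R)}\ge1.
\]
\end{cor}

\begin{proof}
If $\mu_3\le Ld$, combine Theorem \ref{ThmGap}(1) with Lemma \ref{LemRWM}. Otherwise $\lambda_3(R)\ge c$, and the bound follows from $\lambda\le1$. The asymptotic statements follow by taking logarithms.
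\end{proof}

\section{Application to Gaussian Mixtures, and Sharpness}\label{SecApp}

In this section $d=1$ and $\beta\to\infty$, and constants may depend on everything except $\beta$. We state two theorems and then prove them using a single construction.

\begin{thm}[The Best Drift for a Gaussian Mixture]\label{ThmMix}
Fix $k\ge2$ and $s>0$. Let $\pi_\beta=\frac1k\sum_{i=1}^k\cN(2i,1/\beta)$, and let $S_i$ be the set of points whose nearest mean is $2i$, with ties broken arbitrarily. Let $P_\beta$ be informed with noise $s/\sqrt\beta$. If $k=2$, assume also that $F(S_1\times S_1)+F(S_2\times S_2)\ge e^{-o(\beta)}$. Then
\[
\lambda_2(P_\beta)\le\exp\Big(-\frac\beta{2(1+s)^2}+o(\beta)\Big).
\]
If $s\ge1$, equality is attained by a Metropolis--Hastings kernel that meets these conditions and has a proposal of the form $\cN(m_\beta(x),s^2/\beta)$.
\end{thm}

In the next theorem $\kappa=\beta$ and the noise is $s/\sqrt\beta$. The product of $\kappa$ and the squared noise is therefore $s^2$.

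\begin{thm}[Sharpness]\label{ThmSharp}
In each of the following cases there are smooth potentials with $U_\beta''\ge-\beta$, and Metropolis--Hastings kernels with proposals $\cN(m_\beta(x),s^2/\beta)$, that have the stated properties.
\begin{enumerate}
\item Let $s>0$. The line splits into three modes, each of mass at least $e^{-o(\beta)}$ and boundary measure at most $e^{-\beta/2+o(\beta)}$. Moreover $\mu_3\le e^{-\beta/2+o(\beta)}$, while
\[
\lambda\ge\exp\Big(-\frac\beta{2(1+s^2)}-o(\beta)\Big).
\]
\item Let $s>1$. Then $\mu_3\le e^{-c\beta}$ for large $\beta$, while $\lambda\ge c\beta^{-C}$.
\end{enumerate}
\end{thm}

Part (1) shows that the exponent $1+\kappa s^2$ cannot be lowered in Theorem \ref{ThmGap} or, by Theorem \ref{ThmHit}(2), in Theorem \ref{ThmHit}(4). Part (2) shows that Theorem \ref{ThmGap} fails for $\kappa s^2>1$, with any exponent. We do not treat the borderline case $\kappa s^2=1$ of that theorem, and we have not optimized the logarithms.

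The optimal drift sends almost every point to a short interval at the bottom of one well. From that interval it aims proposals at all parts of the line, including the tops of the barriers.

\begin{lemma}\label{LemHub}
Let $V:\R\to[0,\infty)$ be locally Lipschitz, and let $I$ be a compact interval containing a zero $y_0$ of $V$. Suppose that $V\ge\dist(\cdot,I)^2/(2s^2)$. Let $\pi_\beta$ have density proportional to $e^{-\beta V+O(1)}$, with the $O(1)$ uniform in position and $\beta$. Put
\[
E=\max_{m\in I}\,\min_{y\in\R}\,\max\Big\{V(y),\frac{(y-m)^2}{2s^2}\Big\}.
\]
Then, for large $\beta$, there is a step function $m_\beta$ such that the Metropolis--Hastings kernel with proposal $\cN(m_\beta(x),s^2/\beta)$ satisfies
\[
\lambda\ge c\beta^{-C}e^{-\beta E},\qquad F\big([y_0,y_0+2/\beta]^2\big)\ge c\beta^{-C}.
\]
\end{lemma}

The proof is in Appendix \ref{SecTech}.

\begin{proof}[Proof of Theorem \ref{ThmMix}]
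Let $r=s/(1+s)$. A point within $r$ of $\partial S_i$ is at distance at least $1-r$ from every mean. So Theorem \ref{ThmHit}(3) gives
\[
W(S_i)\le2G\big((1-r)\sqrt\beta\big)+G\big(r\sqrt\beta/s\big)\le3e^{-\beta/(2(1+s)^2)}.
\]
The upper bound now follows from Theorem \ref{ThmHit}(2).

For $s\ge1$, apply Lemma \ref{LemHub} with $V=\frac12\dist(\cdot,\{2,4,\dots,2k\})^2$ and $I=[2,2k]$. Given $m\in I$, move from $m$ towards the nearest mean by a fraction $r$ of the distance, which is at most $1$. At the resulting point $y$, both $V(y)$ and $(y-m)^2/(2s^2)$ are at most $1/(2(1+s)^2)$. Hence $E\le1/(2(1+s)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
In each part we define a locally Lipschitz function $V\ge0$ with $V(0)=0$ and $V(\pm1)=\frac12$. The function $V+y^2/2$ is convex, and $V$ is quadratic on each side outside a compact set. We let $U_\beta$ be, up to an additive constant, $\beta$ times the convolution of $V$ with a smooth even probability density on $[-1/\beta,1/\beta]$. Then $U_\beta''\ge-\beta$, and $\pi_\beta$ is proportional to $e^{-\beta V+O(1)}$.

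The modes are the three intervals cut out by $\pm1$. Their boundary measures are at most $C\beta^Ce^{-\beta/2}$. The restrictions of $\min\{1,\beta\dist(\cdot,\{\pm1\})\}$ to the modes are three disjointly supported test functions. They give
\begin{equation}\label{EqMu3}
\mu_3\le\exp\Big(-\beta\Big(\frac12-\max_i\inf_{S_i}V\Big)+o(\beta)\Big).
\end{equation}

\textbf{Part 1.} Let $u=\dist(y,\{-2,0,2\})$. Set $V(y)=u-u^2/2$ on $I=[-2,2]$, and $V(y)=u^2/(2s^2)$ elsewhere. Each mode contains a zero of $V$, which gives the claims about the masses and about $\mu_3$.

At distance $v\le1$ from $\pm1$ we have $V=(1-v^2)/2$. Let $v_*=s/\sqrt{1+s^2}$. If $m\in I$ is at distance $v$ from the nearest of $\pm1$, choose $y$ on the same side of that point, at distance $\max\{v,v_*\}$ from it. Then
\[
V(y)\le\frac{1-v_*^2}2=\frac1{2(1+s^2)},\qquad\frac{(y-m)^2}{2s^2}\le\frac{v_*^2}{2s^2}=\frac1{2(1+s^2)}.
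\]
Lemma \ref{LemHub} gives the bound on $\lambda$.

\textbf{Part 2.} Let $V(y)=\max\{y^2/(2s^2),\,|y|-y^2/2\}$. The two expressions agree at $y_1=2s^2/(1+s^2)>1$, and $V(\pm y_1)<\frac12$. So $\mu_3\le e^{-c\beta}$ by \eqref{EqMu3}.

Take $m_\beta=0$, and let $q$ be the density of $\cN(0,s^2/\beta)$. Since $V\ge y^2/(2s^2)$, we have $\pi_\beta\le C\beta^Cq$. The flow has density
\[
\min\{\pi_\beta(x)q(y),\pi_\beta(y)q(x)\}\ge c\beta^{-C}\pi_\beta(x)\pi_\beta(y),
\]
and therefore $\lambda\ge c\beta^{-C}$.
\end{proof}

\begin{remark}[The Third Eigenvalue Is the Right One]
Let $U$ be an even potential on $\R$ with $U''\le L$ and discrete Langevin spectrum. Let $P$ have proposal $\cN(-x,1/L)$, and let $F_R$ be the flow of $R$. Even and odd functions are orthogonal for $\cE_P$.

For odd $f$, we have $\cE_P(f)=\frac12\int(f(x)+f(y))^2\,dF_R\ge0.3\|f\|^2$. This uses Lemma \ref{LemRWM} and the fact that the density of $F_R$ is a product of positive semidefinite kernels (compare \cite{Bax}). For even $f$ of mean zero, we have $\cE_P(f)=\cE_R(f)$ and $\Pi_3f=f$, because the second Langevin eigenfunction is odd. Lemma \ref{LemRWM} now gives $\lambda\ge c\min\{1,\mu_3/L\}$. For a low-temperature double well this is exponentially larger than $\mu_2/L$.
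\end{remark}

\begin{remark}[The Example of \cite{MPSa}]\label{RemRWM}
Theorem 1 in the 2018 preprint \cite{MPSa} gives the exponent $\frac12$ for the conductance of $(-\infty,0)$ under RWM with step $\sigma$ and target $\pi_\sigma$. This constant needs correcting, because the walk can jump over the top of the barrier. With $V(y)=(|y|-1)^2/2$, Laplace's method gives the exponent
\[
\min_{x\le0\le y}\Big[\max\{V(x),V(y)\}+\tfrac12(y-x)^2\Big]=\tfrac25,
\]
attained at $y=-x=\frac15$. None of our proofs uses results from \cite{MPSa} or \cite{MPSb}.
\end{remark}

\appendix

\section{Technical Bounds}\label{SecTech}

\begin{proof}[Proof of Lemma \ref{LemRWM}]
Let $\sigma^2=1/(Ld)$, and let $q(x,\cdot)$ be the proposal density. We begin with the overlap estimate of \cite{ALPW}. The Hessian bound gives
\[
U(x+\sigma\xi)-U(x)\le\sigma\,\xi\cdot\nabla U(x)+\frac{|\xi|^2}{2d}.
\]
Keeping only the proposals with $\xi\cdot\nabla U(x)\le0$, we see that the acceptance probability is at least $\frac12\E[e^{-|\xi|^2/(2d)}]\ge\frac12e^{-1/2}>0.3$.

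Let $\delta=\sigma/4$, and suppose that $|x-y|\le\delta$ and $U(x)\le U(y)$. The proposals from $x$ and $y$ are within $0.1$ in total variation. So $R(x,\cdot)$ and $R(y,\cdot)$ both dominate the measure
\[
\min\{q(x,z),q(y,z)\}\min\{1,e^{U(x)-U(z)}\}\,dz,
\]
which has mass at least $0.2$.

Let $f$ be bounded and Borel, and define $\zeta\ge0$ by $\zeta(x)^2=\int(f(z)-f(x))^2R(x,dz)$. Then $\|\zeta\|^2=2\cE_R(f)$. By Markov's inequality, $R(x,\{|f-f(x)|>4\zeta(x)\})\le1/16$. Since $2/16<0.2$, the overlap estimate gives
\[
|f(x)-f(y)|\le4\zeta(x)+4\zeta(y)\qquad\text{whenever }|x-y|\le\delta.
\]
Define
\[
f_r(x)=\sup_{|y-x|<r}\big(f(y)-4\zeta(y)\big),\qquad g=\frac2\delta\int_0^{\delta/2}f_r\,dr.
\]
For $0<r\le\delta$ we have $|f_r-f|\le4\zeta$, and hence $|g-f|\le4\zeta$. If $|x'-x|=\tau<\delta/2$, then $f_r(x')\le f_{r+\tau}(x)$. Therefore
\[
g(x')-g(x)\le\frac2\delta\int_0^\tau\big(f_{r+\delta/2}(x)-f_r(x)\big)\,dr\le\frac{16\tau}\delta\,\zeta(x).
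\]
Thus $g$ is Lipschitz, and $|\nabla g|\le16\zeta/\delta$ almost everywhere. It follows that
\[
\|\Pi_jf\|\le\|f-g\|+\sqrt{\cD(g)/\mu_j}\le C\sqrt{(1+Ld/\mu_j)\,\cE_R(f)}.
\]
This extends to $L^2(\pi)$ by continuity. The kernel of $\Pi_j$ has dimension at most $j-1$, so every $j$-dimensional subspace contains a nonzero $f$ with $\Pi_jf=f$. This gives the bound on $\lambda_j(R)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemHub}]
We write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $C\beta^C$. The integral of $e^{-\beta V}$ lies between $c/\beta$ and $C$, so $e^{-\beta V}\lesssim\pi_\beta\lesssim e^{-\beta V}$.

Let $n=\lceil\beta\rceil$, and let $m_1,\dots,m_n$ be equally spaced points of $I$, in order and including both endpoints. Cut $K=[y_0,y_0+1/\beta)$ into $n$ equal intervals $K_j$. Set $m_\beta=m_j$ on $K_j$, and $m_\beta=y_0$ outside $K$.

Let $q$ be the density of $\cN(0,s^2/\beta)$. For $x\in K_j$ and $y\notin K$, the flow has density
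\begin{equation}\label{EqHubFlow}
\min\{\pi_\beta(x)q(y-m_j),\,\pi_\beta(y)q(x-y_0)\}\gtrsim e^{-\beta E_j(y)},
\end{equation}
where $E_j(y)=\max\{V(y),(y-m_j)^2/(2s^2)\}$.

\textbf{Step 1: The variance on $K$.} Let $y_j$ minimize $E_j$, so that $E_j(y_j)\le E$. These points lie in a fixed compact set. Choose an interval $J_j$ of length $1/\beta$ that is disjoint from $K$ and contained in $[y_j-3/\beta,y_j+3/\beta]$. By local Lipschitz continuity, $E_j$ and $E_{j+1}$ are at most $E+O(1/\beta)$ on $J_j$; for $j=n$ we omit the index $j+1$.

Let $f\in L^2(\pi_\beta)$, and let $\bar f_j$ be its Lebesgue average over $J_j$. By \eqref{EqHubFlow} and Jensen's inequality,
\[
\int_{K_j\cup K_{j+1}}(f-\bar f_j)^2\,dx\lesssim e^{\beta E}\cE_P(f).
\]
Comparing two consecutive estimates on $K_{j+1}$ gives $(\bar f_j-\bar f_{j+1})^2\lesssim e^{\beta E}\cE_P(f)$. There are only $\lceil\beta\rceil$ indices, so
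\begin{equation}\label{EqHubVar}
\int_K(f-\bar f_1)^2\,dx\lesssim e^{\beta E}\cE_P(f).
\end{equation}

\textbf{Step 2: The rest of the line.} For $y\notin K$, let $m_{j(y)}$ be a grid point nearest to $y$. Then $\beta E_{j(y)}(y)\le\beta V(y)+O(1)$. This follows from the grid spacing when $y\in I$, and from the growth condition on $V$ when $y\notin I$. By \eqref{EqHubFlow}, the flow density between $y$ and each point of $K_{j(y)}$ is $\gtrsim\pi_\beta(y)$. Taking $y\in[y_0+1/\beta,y_0+2/\beta]$ proves the claim about $F$.

Finally, averaging over $x\in K_{j(y)}$ and using \eqref{EqHubVar},
\begin{align*}
\int_{K^c}(f-\bar f_1)^2\,d\pi_\beta&\lesssim\int_{K^c}\int_{K_{j(y)}}\big[(f(y)-f(x))^2+(f(x)-\bar f_1)^2\big]\,dx\,\pi_\beta(dy)\\
&\lesssim e^{\beta E}\cE_P(f).
\end{align*}
Together with \eqref{EqHubVar} and $\pi_\beta\lesssim1$, this gives $\Var(f)\lesssim e^{\beta E}\cE_P(f)$.
\end{proof}

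\end{document}
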